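# On the Price of Heterogeneity in Cooperative Multi-Agent Reinforcement Learning: Tight Complexity in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field control (MFC) approximates cooperative multi-agent reinforcement learning (MARL) with $N$ agents in $K$ classes. It has remained unclear how the cost of finding a good policy grows with $K$. We determine this cost for discounted problems with fixed finite state and action spaces, in which rewards and transitions are Lipschitz functions of the aggregate distribution. Under the exponential time hypothesis, the optimal time for coming within $N^{-\alpha}$ of the best centralized policy is
$$N^{\Theta(\min\{K,\log N\})}\ \text{ if } 0<\alpha\le \tfrac12,\qquad N^{\Theta(K)}\ \text{ if }\alpha>\tfrac12,$$
the latter for $K$ up to a small power of $N$. Thus the price of heterogeneity saturates at $\log N$ classes down to the mean-field accuracy, whereas beyond it exact dynamic programming has the optimal order of exponent. The transition is sharp. For arbitrary $K$, every fixed multiple of $1/\sqrt N$ is attainable in time $N^{O(\log N)}$, and $o(1/\sqrt N)$ is not. Finally, polynomially many samples always suffice in this model, while dependence on the joint or class-wise distributions forces $N^{\Omega(K)}$ samples.

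**Keywords:** multi-agent learning, heterogeneous systems, mean-field control, computational complexity, approximation schemes

## 1. Introduction

Large cooperative systems, such as vehicle fleets and networks of flexible loads, contain agents of many kinds. Their joint state space is exponential in the population size $N$. If the agents form $K$ classes of identical members, it suffices to count the members of each class in each state. Dynamic programming then takes time $N^{O(K)}$, which is polynomial only for bounded $K$.

Mondal et al. (2022) proposed MFC as a scalable route to globally near-optimal policies for such systems. They considered interaction through joint, class-wise and aggregate distributions, and bounded the mean-field error in each case. In the aggregate case their bound has order $N^{-1}\sum_k\sqrt{N_k}$, where $N_k$ is the size of class $k$. They also gave a natural policy gradient guarantee, which rests on assumptions about the policy parametrization and contains a bias term.

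Two questions are left open. Does the mean-field approximation remove the exponential dependence on $K$? And could a different method be more accurate at a comparable cost? Both are specific to heterogeneous populations, since for $K=1$ the exact optimum is computable in time polynomial in $N$. We answer both.

### 1.1 Key Contributions

For aggregate interaction and every $\eta>0$, we give an algorithm with error $\eta/\sqrt N$ and running time $N^{O_\eta(\min\{K,\log N\})}$ (Theorem 1). All agents may differ, and the benchmark is the best centralized, history-dependent policy. No convexity, differentiability, uniqueness or non-degeneracy is assumed. The algorithm solves an MFC problem in which the finite-population noise is represented by a common shock with boundedly many values.

We prove matching lower bounds under the exponential time hypothesis (Theorem 2). Every inverse-polynomial accuracy requires time $N^{\Omega(\min\{K,\log N\})}$. Accuracy $\eta/\sqrt N$ requires time $N^{\Omega(\min\{K,\eta^{-1/6}\log N\})}$, for $\eta$ down to an inverse power of $N$. The hard instances have two actions and eighteen states, and their Lipschitz constants can be arbitrarily small.

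A simple query bound covers the other two forms of interaction. The resulting optimal times for error $N^{-\alpha}$ are as follows, for $K$ between a large constant and a small power of $N$. The upper-left entry holds up to $K=N$.

| Interaction | $0<\alpha\le 1/2$ | $\alpha>1/2$ |
|---|---|---|
| Aggregate distribution | $N^{\Theta(\min\{K,\log N\})}$ | $N^{\Theta(K)}$ |
| Joint or class-wise distributions | $N^{\Theta(K)}$ | $N^{\Theta(K)}$ |

## 2. Related Work

**MFC as an Approximation of MARL:** Gu et al. (2021) obtained the rate $O(1/\sqrt N)$ for identical agents, and Mondal et al. (2022) treated $K$ classes. Braun et al. (2026) study optimal policies for a fixed number of clusters. Mekkaoui and Pham (2026) give quantitative limits for non-exchangeable decision processes. Jackson and Lacker (2023) compare centralized and distributed controls under convexity. These works concern particular approximations or policy classes, whereas our lower bounds concern all algorithms.

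**Weakly Coupled Systems:** With independent transitions and linear budget constraints, fully heterogeneous systems admit $O(1/\sqrt N)$ gaps (Zhang et al., 2025), and smaller gaps under non-degeneracy (Brown and Zhang, 2023). The closest predecessor of our algorithm is that of Yan et al. (2024). They restore Gaussian noise around a unique fluid optimum of a homogeneous restless bandit. Our model has interacting transitions and a non-convex mean-field problem, so fluctuations can change which optimum should be followed. Our analysis uses the Lagrangian decomposition familiar from this literature (Adelman and Mersereau, 2008).

**Complexity of Large Populations:** Exact restless bandit planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), and Lipschitz mean field games are PPAD-complete (Yardim et al., 2024). For anonymous games, Daskalakis and Papadimitriou (2015) approximate a population by boundedly many kinds of random behaviour. Cheng et al. (2017) give evidence of an accuracy threshold at $1/N$ for computing their equilibria. To our knowledge, no tight dependence on the number of classes was known for cooperative control.

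**Techniques:** We adapt the bit-by-bit rounding of Lovász et al. (1986). Packing constraints into the digits of a sum is an idea used for $k$-SUM by Pătraşcu and Williams (2010).

## 3. Model for Heterogeneous Cooperative MARL

Agent $i\in[N]$ has state $x_i^t\in\mathcal X$ and action $u_i^t\in\mathcal U$, where both sets are finite. The aggregate distribution is
$$z_t(x,u)=\frac1N\sum_{i}\mathbf 1\{x_i^t=x,\ u_i^t=u\}.$$
Its marginals are $\mu_t$ and $\nu_t$. The set $\mathcal Z$ of its possible values has at most $(N+1)^{|\mathcal X||\mathcal U|}$ elements.

Agent $i$ earns $r_i(x_i^t,u_i^t,z_t)$ and draws its next state from $P_i(x_i^t,u_i^t,z_t)$. Given the history, these draws are independent. A *class* consists of agents with the same pair $(r_i,P_i)$, and there are at most $K$ classes.

**Assumption 1.** For all $i,x,u$ and all $z,z'\in\mathcal Z$:

(a) $|r_i(x,u,z)|\le1$;

(b) $|r_i(x,u,z)-r_i(x,u,z')|\le L_R|z-z'|_1$;

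(c) $|P_i(x,u,z)-P_i(x,u,z')|_1\le L_P|z-z'|_1$.

**Assumption 2.** The discount factor $\gamma\in(0,1)$ satisfies $\gamma(1+L_P)<1$.

After rescaling rewards, the aggregate model of Mondal et al. (2022, Assumption 5) satisfies Assumption 1 with their Lipschitz constants doubled. Their condition $\gamma S_P<1$ then implies Assumption 2. Our hard instances depend only on $\mu_t$ and $\nu_t$, so they belong to their model.

Throughout, $\mathcal X,\mathcal U$ and the positive rationals $\gamma,L_R,L_P$ are fixed, and constants may depend on them. Logarithms are in base 2.

## 4. Policy, Value Function and the Computational Problem

A policy $\pi$ selects the joint action, possibly at random, from the entire history. For given initial states, let
$$v^N(\pi)=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{N}\sum_i r_i(x_i^t,u_i^t,z_t),\qquad v^*=\sup_\pi v^N(\pi).$$

The input lists the initial states and the tables of $r_i$ and $P_i$, whose entries are rationals of at most $N$ bits. Its length is polynomial in $N$ for every $K$.

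An algorithm has *accuracy* $\epsilon$ if it computes $v^*$ to within $\epsilon$ and implements a policy with $v^N(\pi)\ge v^*-\epsilon$. Its running time bounds both the computation of the estimate and that of each joint action. Our lower bounds hold for either task alone.

**Observation 1.** Accuracy $0$ is attainable in time $N^{O(K)}$.

This is standard; see Braun et al. (2026) for the underlying reduction. The numbers of agents with each class, state and action determine the total reward and the law of the next state counts. The resulting MDP has at most $(N+1)^{K|\mathcal X||\mathcal U|}$ state-action pairs and is solved by linear programming.

## 5. Corrected MFC as an Approximation of MARL

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\eta>0$ there are a constant $C_\eta$ and an algorithm that, for all $N\ge2$ and $K\le N$, has accuracy $\eta/\sqrt N$ and running time at most $N^{C_\eta\min\{K,\log N\}}$.*

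Theorem 1 cannot be obtained by simply merging similar classes. Merging at a fixed resolution changes the value by a constant, far more than $1/\sqrt N$. We retain each agent's exact reward and mean transition, and merge agents only to describe their fluctuations.

### 5.1 The Corrected Mean-Field Problem

Let $H=\lceil\log N/\log(1/\gamma)\rceil$. The construction uses an integer $H_0$ and rational resolutions $\delta_0,\dots,\delta_{H_0-1}\in(0,2]$, which will depend only on $\eta$. Put $\delta_t=2$ for $t\ge H_0$, and let $\kappa_t=\max\{0,1-|\mathcal X|\delta_t\}$.

*Cells.* Define
$$d(i,j)=\max_{x,u,z}\max\big\{|r_i(x,u,z)-r_j(x,u,z)|,\ |P_i(x,u,z)-P_j(x,u,z)|_1\big\}\le2 .$$
For $t\ge H_0$ let $\mathcal C_t=\{[N]\}$. For $t<H_0$, obtain $\mathcal C_t$ by splitting each cell of $\mathcal C_{t+1}$: repeatedly pick a remaining agent and remove, as a new cell, all remaining agents within distance $\delta_t/2$ of it.

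The cells of $\mathcal C_t$ have diameter at most $\delta_t$, and their number is bounded independently of $N$ and $K$. Indeed, a bounded Lipschitz function is determined to any fixed precision by its rounded values on a net of $\mathcal Z$ of bounded size.

A *group* is a triple $g=(c,x,u)\in G_t=\mathcal C_t\times\mathcal X\times\mathcal U$. A *census* is a vector $n\in\mathbb Z_{\ge0}^{G_t}$ with sum $N$. Summing over cells and dividing by $N$ gives its aggregate $z(n)\in\mathcal Z$.

*Shocks.* Fix a census $n$. For each $g=(c,x,u)$ choose a distribution $p_g$ on $\mathcal X$ such that
$$\kappa_tp_g\le P_i(x,u,z(n))\quad\text{for all }i\in c.\tag{1}$$
If $\kappa_t>0$, normalize the entrywise minimum of these vectors, whose mass is at least $\kappa_t$. Otherwise take $p_g$ uniform.

Independently for each group, let $\hat p_g$ be the empirical distribution of $n_g$ independent draws from $p_g$, with $\hat p_g=p_g$ if $n_g=0$. Set
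$$\Delta_g=\kappa_t(\hat p_g-p_g),\qquad \xi=(n_g\Delta_g/\sqrt N)_g\in\mathbb R^{k},\qquad k=|G_t||\mathcal X|.$$
Partition $[-k/\delta_t,k/\delta_t]^k$ into boxes of side at most $\delta_t/k$, and add its complement as one more part. The *scenario* $s\in[M_t]$ is the part containing $\xi$. If $\kappa_t=0$, use a single scenario.

Let $w_s^n$ be the probability of $s$. Let $\Delta_g^s=\mathbb E[\Delta_g\mid s]$, taken as zero if $w_s^n=0$. Writing $c(i)$ for the cell of agent $i$, define
$$P_i^{n,s}(x,u)=P_i(x,u,z(n))+\Delta^s_{(c(i),x,u)}.$$
By (1), this is a probability vector.

*Value.* The state of the corrected problem is a profile $m\in\mathcal P(\mathcal X)^N$. Its action is a census together with a profile $q\in\mathcal P(\mathcal X\times\mathcal U)^N$ whose state marginals are $m$. Write
$$\langle q,f\rangle=\frac1N\sum_iq_i\cdot f_i,\qquad n(q)_{(c,x,u)}=\sum_{i\in c}q_i(x,u),\qquad (qP^{n,s})_i=\sum_{x,u}q_i(x,u)P_i^{n,s}(x,u).$$
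We use the same bracket for state profiles.

For $t\ge H_0$ let $B_t=(1+L_R)/(1-\gamma(1+L_P))$. Define
$$\Lambda_t=L_R+\gamma B_{t+1}(L_P+4\kappa_t),\qquad B_t=1+\Lambda_t+\gamma B_{t+1}.$$
The second equation defines $B_t$ for $t<H_0$ and holds automatically for $t\ge H_0$. Starting from $W_H=0$, set
$$\Phi_t(q,n)=\langle q,r(\cdot,\cdot,z(n))\rangle-\frac{\Lambda_t}{N}|n(q)-n|_1+\gamma\sum_sw_s^nW_{t+1}(qP^{n,s}),$$
$$W_t(m)=\max_{q,n}\Phi_t(q,n).\tag{2}$$
We write $\mathbf e_x$ for a point mass, and $\mathbf e_{\mathbf x}$ for a profile of point masses.

**Algorithm 1.** Report $W_0(\mathbf e_{\mathbf x^0})$ as the value. At each time $t<H$:

1. Observe $\mathbf x^t$ and compute a maximizer $(q,n)$ in (2) for $m=\mathbf e_{\mathbf x^t}$.
2. Round $q$ to a joint action by the procedure of Lemma 4, and play it.

From time $H$ on, act arbitrarily.

### 5.2 Proof Outline

The full proof is in Appendix A.

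*Step 1:* Once a census is fixed at every node of the scenario tree, (2) is a linear program. The tree has $O_\eta(\log N)$ nodes, which gives the running time.

*Step 2:* By duality, the slopes of $W_t$ are profiles of single-agent value functions. Their metric entropy is bounded independently of $N$ and $K$ (Lemma 2).

*Step 3:* Tested against all these slopes at once, the true noise and the common shock differ by $O(\delta_t^{1/4}/\sqrt N)$ (Lemma 3). Rounding loses an amount of the same order (Lemma 4).

*Step 4:* The constants in Step 3 depend only on later resolutions, so the resolutions can be chosen backwards in time.

## 6. Matching Lower Bounds

We use the exponential time hypothesis (ETH) in its bounded-error randomized form. By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reductions of Garey et al. (1976), it has the following consequence. For some $c_0>0$, no algorithm decides 3-colourability of $n$-vertex graphs of maximum degree 4 in time $O(2^{c_0n})$.

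Call a function $f\ge1$ *regular* if it is nondecreasing, is computable in time polynomial in $N$, and satisfies $f(2N)\le4f(N)$.

**Theorem 2.** *Assume ETH. Fix $|\mathcal X|\ge18$, $|\mathcal U|\ge2$, $\gamma\in(0,1)$ and $L_R,L_P,\alpha>0$. There are constants $c,K_0>0$ such that the following hold for every regular $K(N)\ge K_0$, on instances satisfying Assumption 1 with at most $K(N)$ classes.*

*(a) No algorithm has accuracy $N^{-\alpha}$ and running time $O(N^{c\min\{K,\log N\}})$.*

*(b) If $1/\eta(N)$ is regular and at most $N^c$, no algorithm has accuracy $\eta(N)/\sqrt N$ and running time $O(N^{c\min\{K,\eta^{-1/6}\log N\}})$.*

In particular, no method, including policy gradient, can reach the error bound of Mondal et al. (2022) in time polynomial in $N$ and $K$ on all their aggregate models. Part (b) shows that the saturation in Theorem 1 ends at the mean-field scale.

### 6.1 Proof Outline

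The full proof is in Appendix B.

*Step 1:* The fraction of a class in a given state can store $\Theta(\log N)$ bits. The first joint action thereby commits to a colouring of a graph.

*Step 2:* Discounting leaves $\Theta(\log N)$ useful rounds, and in each round one class reveals its content through the aggregate distribution.

*Step 3:* Other classes react to these announcements in parallel. Each accumulates a number whose digits are the colours needed to check a list of edges. Thus $T$ classes are checked in $O(T)$ rounds, which gives (a).

*Step 4:* A bonus of size $1/\sqrt N$, driven by the population's own fluctuations, induces the controller to choose a random test. It must therefore be ready for many tests, although only one is run. This gives (b).

## 7. The Price of Heterogeneity

**Corollary 1.** *Under the hypotheses of Theorems 1 and 2, the optimal running time for accuracy $N^{-\alpha}$ is:*

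*(a) $N^{\Theta(\min\{K,\log N\})}$ if $0<\alpha\le1/2$;*

*(b) $N^{\Theta(K)}$ if $\alpha>1/2$ and $K\le N^{c_\alpha}$ for large $N$, where $c_\alpha>0$ is a constant.*

*Moreover, suppose that $K/\log N\to\infty$ and that $1/\eta$ is regular. Then accuracy $\eta(N)/\sqrt N$ is attainable in time $N^{O(\log N)}$ if and only if $\inf_N\eta(N)>0$.*

*Proof.* Part (a) combines Theorems 1 and 2(a). For (b), use Observation 1 and apply Theorem 2(b) with $1/\eta=\lfloor N^\delta\rfloor$, where $0<\delta\le\min\{c,\alpha-1/2,1\}$ is rational. Take $c_\alpha=\delta/6$. In the last claim, sufficiency is Theorem 1. For necessity, apply Theorem 2(b) with $1/\eta$ replaced by $\min\{1/\eta,\lfloor N^\delta\rfloor\}$ for a small rational $\delta>0$. ∎

### 7.1 Unknown Models

Suppose the model is available only through a simulator. Given $(i,x,u,z)$, it returns a next state and an unbiased reward sample in $[-1,1]$.

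**Proposition 1.** *Under Assumptions 1 and 2, for every $\eta>0$ and all large $N$, the guarantee of Theorem 1 is attainable with probability $1-1/N$ from $N^{O(1)}$ samples. The exponent does not depend on $K$ or $\eta$.*

The cost of heterogeneity under aggregate interaction is therefore computational.

### 7.2 Joint and Class-wise Distributions

Now allow Lipschitz dependence on the joint distributions across classes, or on the distributions within each class, as in Assumptions 1 and 2 of Mondal et al. (2022). Observation 1 still applies, given query access to the model. A standard packing argument shows that there is no saturation.

**Proposition 2.** *In either model, with $|\mathcal X|,|\mathcal U|\ge2$, for every $\alpha>0$ there is $c>0$ with the following property. For large $N$ and $K\le\sqrt N$, finding an $N^{-\alpha}$-optimal policy with probability $2/3$ requires $N^{cK}$ queries, even if they are noiseless.*

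Both propositions are proved in Appendix H.

## 8. Conclusions

Under aggregate interaction, mean-field reasoning caps the effective number of classes at $\log N$. Under ETH the cap cannot be lowered, and it holds exactly down to errors of order $1/\sqrt N$.

These are worst-case results. Algorithm 1 is centralized, and our bound on $C_\eta$ is an iterated exponential, far above the lower bound of order $\eta^{-1/6}$. Determining the growth of $C_\eta$, and finding natural conditions that permit polynomial time, remain open.

---

## Appendix A. Proof of Theorem 1

### A.1 Helper Lemmas

Lemmas 1–4 are proved in Appendices C–F. A metric space has *entropy constant* $D$ if, for every $\rho>0$, it can be covered by at most $e^{D/\rho}$ balls of radius $\rho$.

**Lemma 1.** *Let $\mathcal F$ have entropy constant $D$. Let $(Z_i)$ be at most $N$ independent, centred, 4-Lipschitz random functions on $\mathcal F$, each with finitely many realizations. If $\mathbb E\sup_fZ_i(f)^2\le\sigma^2$ for all $i$, then for an absolute constant $C$,*
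$$\mathbb E\sup_f\Big|\sum_iZ_i(f)\Big|\le C\sqrt N\,(\sigma+\sqrt{D\sigma}).$$

**Lemma 2.** *There are sets $\mathcal F_t\subset(\mathbb R^{\mathcal X})^N$ and constants $A_t,D_t$ such that:*

*(a) $W_t(m)-W_t(m')\le\sup_{f\in\mathcal F_t}\langle m-m',f\rangle$ for all $m,m'$;*

*(b) $|f|_\infty\le B_t$ for $f\in\mathcal F_t$;*

*(c) $|f_i-f_j|_\infty\le A_td(i,j)$ for $f\in\mathcal F_t$ and $i,j$ in the same cell of $\mathcal C_t$;*

*(d) $\mathcal F_t$ has entropy constant $D_t$ in the supremum norm.*

*For $t\ge H_0$, the constants $A_t,D_t$ depend only on the fixed parameters. For $t<H_0$, they depend in addition only on $\delta_t,\dots,\delta_{H_0-1}$.*

Below, $C_{t+1}$ denotes a constant depending only on the fixed parameters and on $A_{t+1},B_{t+1},D_{t+1}$. It does not depend on $\delta_t$.

For a joint state and action with aggregate $z'$ and random next state $\mathbf y$, let
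$$Q_t(\mathbf x,\mathbf u)=\frac1N\sum_ir_i(x_i,u_i,z')+\gamma\,\mathbb EW_{t+1}(\mathbf e_{\mathbf y}).$$
Let $\Phi_t^0$ denote $\Phi_t$ without its penalty term.

**Lemma 3.** *For $q=\mathbf e_{(\mathbf x,\mathbf u)}$ and every census $n$,*
$$|Q_t(\mathbf x,\mathbf u)-\Phi^0_t(q,n)|\le\frac{\Lambda_t}N|n(q)-n|_1+\frac{C_{t+1}\delta_t^{1/4}}{\sqrt N}.$$

**Lemma 4.** *Given a rational $q$ with state marginals $\mathbf e_{\mathbf x}$, one can sample $\mathbf u$ in polynomial time so that, for every census $n$,*
$$\mathbb E\,\Phi_t(\mathbf e_{(\mathbf x,\mathbf u)},n)\ge\Phi_t(q,n)-C_{t+1}\Big(\frac{\delta_t^{1/4}}{\sqrt N}+\frac{|\mathcal C_t|}N\Big).$$

### A.2 Proof of the Theorem

Let $\epsilon_t=2C_{t+1}(\delta_t^{1/4}/\sqrt N+|\mathcal C_t|/N)$. Lemma 3 with $n=n(q)$ gives
$$Q_t(\mathbf x,\mathbf u)\le W_t(\mathbf e_{\mathbf x})+\epsilon_t\quad\text{for every }\mathbf u.$$
Lemma 3 also bounds $Q_t(\mathbf x,\mathbf u)$ below by $\Phi_t(\mathbf e_{(\mathbf x,\mathbf u)},n)-\epsilon_t/2$, for every $n$. By Lemma 4, the action of Algorithm 1 therefore satisfies
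$$\mathbb EQ_t(\mathbf x,\mathbf u)\ge W_t(\mathbf e_{\mathbf x})-\epsilon_t.$$

For any policy, telescoping and $\gamma^H\le1/N$ give
$$\Big|v^N(\pi)-W_0(\mathbf e_{\mathbf x^0})-\sum_{t<H}\gamma^t\mathbb E\big[Q_t(\mathbf x^t,\mathbf u^t)-W_t(\mathbf e_{\mathbf x^t})\big]\Big|\le\frac1{(1-\gamma)N}.$$
Put $E=\sum_{t<H}\gamma^t\epsilon_t+1/((1-\gamma)N)$. The policy $\hat\pi$ of Algorithm 1 then satisfies
$$W_0(\mathbf e_{\mathbf x^0})-E\le v^N(\hat\pi)\le v^*\le W_0(\mathbf e_{\mathbf x^0})+E.$$

For $t\ge H_0$ we have $\epsilon_t\le\bar C/\sqrt N$, with $\bar C$ independent of $H_0$. Choose $H_0\ge1$ with $\bar C\gamma^{H_0}/(1-\gamma)\le\eta/8$. Then, for $t=H_0-1,\dots,0$, choose $\delta_t$ with $2C_{t+1}\delta_t^{1/4}\le\eta/(8H_0)$. This yields
$$E\le\frac{\eta}{4\sqrt N}+O_\eta(1/N).$$
For $N$ above a threshold depending on $\eta$, we have $H>H_0$ and $2E\le\eta/\sqrt N$. Below the threshold, use Observation 1.

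It remains to bound the time. The scenario tree has at most $M=\prod_{t<H_0}M_t$ nodes per level. A *plan* assigns a census to each node, so there are at most $(N+1)^{|G_0|MH}=N^{O_\eta(\log N)}$ plans. For each census, $w^n_s$ and $\Delta^s$ are computed exactly by enumerating at most $(N+1)^{|G_0||\mathcal X|}$ multinomial outcomes. For each plan, the maximization over profiles is the linear program (3) below, whose description has polynomial length.

Algorithm 1 thus runs in time $N^{O_\eta(\log N)}$. When $K<\log N$, use Observation 1 instead. ∎

## Appendix B. Proof of Theorem 2

### B.1 Helper Lemma

The following lemma is proved in Appendix G. Its notation is independent of Appendix A.

**Lemma 5.** *There are constants $C,c_1>0$ with the following property. Let $a,T,b$ be positive integers, let $V=a\,3^{8b}2^T$, and let $N\ge V^C$. Put $\theta=c_1a^{-6}/\sqrt N$. From a graph of maximum degree 4 with at most $aTb$ vertices, one can compute in time $N^C$ a number $v^\circ$ and an $N$-agent instance. The instance satisfies Assumption 1, has at most $4aT$ classes, and has these properties:*

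*(i) If the graph is 3-colourable, then $v^*\ge v^\circ-\theta/8$.*

*(ii) Every first joint action decodes in polynomial time to a colouring. If a policy produces an improper colouring with probability $\omega$, its value is at most $v^\circ-\omega\theta$.*

*For $a=1$, there is also such an instance with $\theta=V^{-C/2}$.*

### B.2 Proof of the Theorem

An estimate of $v^*$ within $\theta/4$ decides colourability. So does a $\theta/4$-optimal policy, since on a colourable graph its first action yields a proper colouring with probability at least $5/8$.

For a small constant $c_2>0$ and large $N$, take
$$b=\lfloor c_2\log N\rfloor,\qquad T=\min\{\lfloor K/4\rfloor,b\},$$
so that $V\le aN^{14c_2}$.

For (a), put $\Gamma=\min\{K,\log N\}$, take $a=1$, and use the second instance of Lemma 5. If $c_2$ is small enough, then $N\ge V^C$ and $N^{-\alpha}\le\theta/4$.

For (b), put $\Gamma=\min\{K,\eta^{-1/6}\log N\}$. If $\eta>c_1/4$, use the choice for (a) with $\alpha=1/2$. Otherwise take
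$$a=\min\big\{\lfloor K/(4T)\rfloor,\ \lfloor(c_1/(4\eta))^{1/6}\rfloor\big\}\ge1.$$
Then $\eta/\sqrt N\le\theta/4$. Since $1/\eta\le N^c$, we have $N\ge V^C$ if $c\le c_2$ and $c_2$ is small.

In every case $4aT\le K$ and $aTb\ge c_3\Gamma\log N$, where $c_3>0$ is independent of $c$ and $K_0$.

Given a large graph with $n$ vertices, choose the least power of two $N$ with $c_3\Gamma(N)\log N\ge n$. Regularity gives $\Gamma\log N\le C'n$, with $C'$ independent of $c$ and $K_0$. An algorithm with running time $O(N^{c\Gamma})$ would decide colourability in time
$$O(N^C+N^{c\Gamma})=O\big(2^{C'n\max\{C/K_0,\,c\}}\big).$$
For large $K_0$ and small $c$, this contradicts ETH. ∎

## Appendix C. Proof of Lemma 1

Pad with zero functions so that there are $N$ terms. By symmetrization, it suffices to bound $2\,\mathbb E\sup_f|\sum_i\varepsilon_iZ_i(f)|$, where the $\varepsilon_i$ are independent fair signs.

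We use Dudley's bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3). For $0\in S\subset\mathbb R^N$,
$$\mathbb E\sup_{v\in S}|\varepsilon\cdot v|\le C\sqrt N\int_0^\infty\sqrt{\ln\mathcal N(S,\rho)}\,d\rho,$$
where $\mathcal N$ is the covering number in the norm $N^{-1/2}|\cdot|_2$.

Condition on the $Z_i$. Let $S=\{(Z_i(f))_i:f\in\mathcal F\}\cup\{0\}$ and $\hat\sigma^2=N^{-1}\sum_i\sup_fZ_i(f)^2$. Then $\ln\mathcal N(S,\rho)\le1+4D/\rho$, and it vanishes for $\rho\ge\hat\sigma$. The integral is at most $\hat\sigma+4\sqrt{D\hat\sigma}$. Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 2

Let $\mathcal F_H=\{0\}$. Let $\mathcal F_t$ consist of all profiles of the form
$$f_i(x)=\max_u\Big\{r_i(x,u,z(n))+\lambda_{(c(i),x,u)}+\gamma\sum_sw_s^n\,P_i^{n,s}(x,u)\cdot f_i^s\Big\},$$
where $n$ is a census, $|\lambda|_\infty\le\Lambda_t$, and $f^s\in\mathcal F_{t+1}$ for each $s$.

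**(a)** Fix a plan $(n^v)$ on the scenario tree rooted at time $t$. Let $\omega_v$ be the product of the factors $\gamma w_s^n$ along the path to node $v$, and let $t(v)$ be the time of $v$. Unrolling (2) shows that $W_t(m)$ is the maximum over plans of
$$\max_{(q^v)}\ \sum_v\omega_v\Big[\langle q^v,r(\cdot,\cdot,z(n^v))\rangle-\frac{\Lambda_{t(v)}}N|n(q^v)-n^v|_1\Big].\tag{3}$$
The constraints are linear. The root profile has state marginals $m$, and the profile at child $s$ of $v$ has state marginals $q^vP^{n^v,s}$.

Write each penalty using $-\Lambda|y|_1=\min_{|\lambda|_\infty\le\Lambda}\lambda\cdot y$. The objective becomes bi-affine on a product of polytopes, so the minimax theorem allows us to exchange the maximum and minimum.

For fixed multipliers, the maximization separates into $N$ single-agent MDPs on the tree. By backward induction its value is $\langle m,f\rangle$ plus a constant. Here $f\in\mathcal F_t$ and the constant depend only on the plan and the multipliers. Thus $W_t$ is a maximum of minima of affine functions with slopes in $\mathcal F_t$, which gives (a).

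**(b)** This follows by induction from $B_t=1+\Lambda_t+\gamma B_{t+1}$.

**(c)** Agents in one cell have the same multipliers and shocks, and they also share a cell of $\mathcal C_{t+1}$. Hence (c) holds with $A_t=1+\gamma B_{t+1}+\gamma A_{t+1}$. For $t\ge H_0$ we take the fixed point of this recursion.

**(d)** An element of $\mathcal F_t$ is determined by $(f^s)_s$ and the parameter
$$\vartheta=\big(z(n),\ \lambda/\Lambda_t,\ (w_s^n)_s,\ (\Delta^s)_s\big)\in[-1,1]^{p_t},$$
whose dimension does not depend on $N$. For two admissible choices, Assumption 1 and (b) give
$$|f-f'|_\infty\le J_t|\vartheta-\vartheta'|_\infty+\gamma\max_s|f^s-f'^s|_\infty,$$
where $J_t$ depends only on $M_t,B_t$ and the fixed parameters.

Any subset of $[-1,1]^{p}$ has an $\epsilon$-net, inside the subset, of size at most $(1+2/\epsilon)^p\le e^{2p/\epsilon}$. Cover the admissible parameters at radius $(1-\sqrt\gamma)\rho/J_t$, and each $f^s$ at radius $\rho/\sqrt\gamma$. This proves (d) with
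$$D_t=\frac{2p_tJ_t}{1-\sqrt\gamma}+\sqrt\gamma\,M_tD_{t+1}.$$
For $t\ge H_0$ we have $M_t=1$ and the first term is constant, so we again take the fixed point. ∎

## Appendix E. Proof of Lemma 3

Abbreviate $\delta=\delta_t$, $\kappa=\kappa_t$, $A=A_{t+1}$ and $B=B_{t+1}$. Let $n'=n(q)$ and $h=|n-n'|_1/N$, so that $|z(n)-z(n')|_1\le h$.

*Changing the aggregate.* Replace $z(n')$ by $z(n)$ in $Q_t$. The reward changes by at most $L_Rh$. The two next states of each agent can be coupled to differ with probability at most $L_Ph/2$. By Lemma 2, one such difference changes $W_{t+1}$ by at most $2B/N$. The total change is at most $(L_R+\gamma BL_P)h$. From now on, $y_i\sim P_i:=P_i(x_i,u_i,z(n))$.

*Coupling.* Let $I_g$ be the set of the $n'_g$ agents in group $g$. Independently for $i\in I_g$, draw $y_i'\sim p_g$. Set $y_i=y_i'$ with probability $\kappa$, and otherwise draw $y_i$ from $(P_i-\kappa p_g)/(1-\kappa)$. By (1), this is well defined and gives the correct law.

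Use the $y_i'$ as the draws defining $\hat p_g$, after discarding or adding $|n_g-n_g'|$ draws. The resulting scenario $s$ has law $w^n$. By Lemma 2(a), it remains to bound
$$\mathbb E\sup_{f\in\mathcal F_{t+1}}|\langle\mathbf e_{\mathbf y}-qP^{n,s},f\rangle|.$$

Let $\bar f_g$ be the average of $f_i$ over $I_g$, or zero if $I_g$ is empty. For $i\in I_g$ put
$$Z_i(f)=(\mathbf e_{y_i}-P_i)\cdot f_i-\kappa(\mathbf e_{y_i'}-p_g)\cdot\bar f_g.$$
Then
$$N\langle\mathbf e_{\mathbf y}-qP^{n,s},f\rangle=\sum_iZ_i(f)+\sum_g\Big[\kappa\sum_{i\in I_g}(\mathbf e_{y_i'}-p_g)-n_g'\Delta_g^s\Big]\cdot\bar f_g.\tag{4}$$

*The second sum.* The two terms in the bracket are each within $2\kappa|n_g-n_g'|$ in $\ell_1$ of $n_g\Delta_g$ and $n_g\Delta_g^s$, respectively. The absolute value of the sum is therefore at most
$$4\kappa BNh+B\sqrt N\,|\xi-\mathbb E[\xi\mid s]|_1.$$
Each bounded part of the scenario partition has $\ell_1$-diameter at most $\delta$. Since $\mathbb E|\xi|_2^2\le\sum_gn_g/N=1$,
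$$\mathbb E\big[|\xi|_1\mathbf 1\{|\xi|_\infty>k/\delta\}\big]\le\frac{\sqrt k\,\mathbb E|\xi|_2^2}{k/\delta}\le\delta.$$
Thus $\mathbb E|\xi-\mathbb E[\xi\mid s]|_1\le3\delta$. This is also true when $\kappa=0$, since then $\xi=0$.

*The first sum.* The $Z_i$ are independent, centred and 4-Lipschitz. We can write
$$Z_i(f)=(\mathbf e_{y_i}-P_i)\cdot(f_i-\bar f_g)+\big[(\mathbf e_{y_i}-\kappa\mathbf e_{y_i'})-(P_i-\kappa p_g)\big]\cdot\bar f_g.$$
By Lemma 2(b) and (c),
$$\sup_f|Z_i(f)|\le2A\delta+2B(1-\kappa)+2B\,\mathbf 1\{y_i\ne y_i'\}.$$
As $\mathbb P(y_i\ne y_i')\le1-\kappa\le|\mathcal X|\delta$, we obtain $\mathbb E\sup_fZ_i^2\le C_{t+1}\delta$. Lemma 1 bounds the expected supremum of the first sum in (4), in absolute value, by $C_{t+1}\sqrt N\delta^{1/4}$.

The coefficient of $h$ in the total error is $L_R+\gamma B(L_P+4\kappa)=\Lambda_t$, as claimed. ∎

## Appendix F. Proof of Lemma 4

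Regard $q_i$ as a distribution on $\mathcal U$. For $f\in\mathcal F_{t+1}$ define
$$\phi_i^{s,f}(u)=r_i(x_i,u,z(n))+\gamma P_i^{n,s}(x_i,u)\cdot f_i.$$
This quantity is bounded by $1+B_{t+1}$ and is 1-Lipschitz in $f$. For two agents with the same cell and state, its values differ by at most $A_t\delta_t$, where $A_t=1+\gamma B_{t+1}+\gamma A_{t+1}$. By Lemma 2(a),
$$\Phi_t(q,n)-\Phi_t(q',n)\le\frac{\Lambda_t}N|n(q)-n(q')|_1+\sum_sw_s^n\sup_f\langle q-q',\phi^{s,f}\rangle.\tag{5}$$

First round each $q_i$ to a distribution whose entries are multiples of $2^{-J}$, where $J=\lceil\log N\rceil$. This moves $q_i$ by at most $2|\mathcal U|/N$ in $\ell_1$, so by (5) it costs at most $C_{t+1}/N$. Then, for $\ell=J,\dots,1$, proceed as follows.

1. Each agent has an even number of entries that are odd multiples of $2^{-\ell}$. Pair them into *moves* $(i,u,u')$.
2. The type of a move is $(c(i),x_i,u,u')$. Pair moves of equal type, leaving at most $|\mathcal C_t||\mathcal X||\mathcal U|^2$ unpaired.
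3. For each pair of moves, draw an independent fair sign $\varepsilon$. One agent shifts mass $\varepsilon2^{-\ell}$ from $u'$ to $u$, and the other makes the opposite shift.
4. For each unpaired move, shift mass $2^{-\ell}$ from $u'$ to $u$.

The profiles remain distributions, now with entries that are multiples of $2^{1-\ell}$. After the last stage they are point masses.

Paired moves leave $n(q)$ unchanged. A pair involving agents $i,j$ contributes to the inner product in (5) an amount $2^{-\ell}/N$ times
$$\pm\varepsilon\big[\phi_i^{s,f}(u)-\phi_j^{s,f}(u)-\phi_i^{s,f}(u')+\phi_j^{s,f}(u')\big].$$
Given the earlier stages, these are independent, centred, 4-Lipschitz functions of $f$, bounded by $2A_t\delta_t$. There are at most $N|\mathcal U|$ of them.

Apply Lemma 1 for each $s$, with $N|\mathcal U|$ in place of $N$, and bound the unpaired moves directly. The expected loss at stage $\ell$ is at most
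$$2^{-\ell}C_{t+1}\big(\sqrt{\delta_t/N}+|\mathcal C_t|/N\big).$$
Summing over $\ell$ and using $\delta_t\le2$ proves the lemma. ∎

## Appendix G. Proof of Lemma 5

### G.1 Tests

Pad the graph to $aTb$ vertices. Divide these into $a$ *regions*, each consisting of $T$ *blocks* of $b$ vertices. Identify the colourings of a block with $\{0,\dots,3^b-1\}$.

A *test* is an ordered pair of regions, possibly equal. Number the tests $j\in[J]$, where $J=a^2$. List the blocks of test $j$ as $\mathcal B_{j,1},\dots,\mathcal B_{j,2T}$, first region first.

At most $4Tb$ oriented edges lead from the first region to the second. Split them into $T$ lists of at most $4b$ edges. The *record* of a list is the integer whose ternary digits are the colours of the successive endpoints. It is less than $R=3^{8b}$.

Each digit is supplied by one of the $2T$ listed blocks. If these blocks have colourings $y_1,\dots,y_{2T}$, the record of list $l$ therefore equals
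$$\sum_{t\le2T}g_{j,l,t}(y_t)\tag{6}$$
for explicit nonnegative integer-valued functions $g_{j,l,t}$.

For $t\le2T$, let $Y_{j,t}=\{0,\dots,3^b-1\}$. For $l\in[T]$, let $Y_{j,2T+l}$ be the set of records of list $l$ in which no edge is monochromatic.

### G.2 The Instance

There is one class for each block, $T$ *tally* classes and one *clock* class. Each has
$$\ell=\Big\lfloor \frac{N}{2((a+1)T+1)}\Big\rfloor$$
agents. The remaining $N_c\ge N/2$ agents form the *coin* class. There are $(a+1)T+2\le4aT$ classes, and $N/\ell\le12V$.

The actions are $0$ and $1$. A state consists of a phase in $\{0,1,2\}$, a mark in $\{+,-,\star\}$ and a bit, giving 18 states. Any further states or actions are duplicates. All agents start in $(0,-,0)$, and the phase advances deterministically until it reaches 2. Marks and bits change only as specified below.

Let $c_4\le1/16$ be a small positive rational constant. Put
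$$h=c_4V^{-5},\qquad \rho=c_4h/V,\qquad\sigma=\lceil\sqrt N\rceil,\qquad p_j=(j-\tfrac12)/J.$$

*Phase 0.* There is no reward. A block agent acquires mark $+$ if it plays 1. A coin agent acquires an independent fair sign $\zeta_i$ as its mark. A clock agent acquires mark $\star$.

*Phase 1.* Let $p=\nu(1)$. Every agent stores its action in its bit, so that $p$ can later be read from $\mu$. Coin agent $i$ earns $c_4(\zeta_ip-\sigma p^2/(2N_c))$, and the others earn zero. With $S=\sum_i\zeta_i$, the average reward is
$$\operatorname{bon}(p,S)=\frac{c_4\sigma}{2N}\big[(S/\sigma)^2-(p-S/\sigma)^2\big].$$
Define $v^\circ=\gamma\,\mathbb E\max_{p\in\{0,1/N,\dots,1\}}\operatorname{bon}(p,S)$.

From phase 1 on, each mark $\star$ becomes $-$ with probability $1/2$ per step. We call time $t+1$ *round* $t$. The clock reading $\tau=N\mu(\text{mark}=\star)/\ell$ has mean $2^{-t}$ in round $t$.

*Phase 2.* For $t\le2T$, the pair $(j,t)$ *calls* the class of block $\mathcal B_{j,t}$, with unit $h_t=1/R$. For $2T<t\le3T$, it calls tally class $t-2T$, with unit $h_t=h$.

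The *content* of the called class is its number of $+$ marks divided by $h_t\ell$. The *announcement* is $\hat y_t=N\nu(1)/(h_t\ell)$. An agent is *honest* for $(j,t)$ if it plays 1 exactly when it belongs to the called class and has mark $+$.

Let $\chi(w)=\min\{1,\max\{0,2-8|w|\}\}$ and $\bar\chi(w)=\chi(w/2)$. Thus $\chi=1$ on $[-\frac18,\frac18]$, $\chi$ vanishes outside $(-\frac14,\frac14)$, and $\bar\chi=1$ wherever $\chi>0$. In phase 2, agent $i$ earns
$$-\rho\sum_{j}\sum_{t\le3T}\chi(J(p-p_j))\,\chi(2^t\tau-1)\Big[\mathbf 1\{i\text{ dishonest for }(j,t)\}+1-\sum_{y\in Y_{j,t}}\chi(\hat y_t-y)\Big].\tag{7}$$
An agent of tally class $l$ changes its mark from $-$ to $+$ with probability
$$h\sum_j\sum_{t\le2T}\bar\chi(J(p-p_j))\,\chi(2^t\tau-1)\sum_{y\in Y_{j,t}}\bar\chi(\hat y_t-y)\,g_{j,l,t}(y).\tag{8}$$

These formulas are time-homogeneous, since $t$ is only a summation index. Bumps with different indices have disjoint supports. Hence (7) lies in $[-2\rho,0]$ and (8) lies in $[0,hR]$. Their Lipschitz constants are $O(\rho V/h)$ and $O(hV^5)$, both of which are $O(c_4)$, as is that of the bonus. So Assumption 1 holds for small $c_4$. The tables have $O(\log N)$-bit entries, and they and $v^\circ$ are computable in polynomial time.

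### G.3 A Good Event

Decode the first joint action by rounding the content of each block class to a nearest element of $\{0,\dots,3^b-1\}$. Fix this action and a test $j$, and let $y_t$ be the decoded colouring of $\mathcal B_{j,t}$.

Generate each clock or tally transition by comparing its probability with a fresh uniform variable. The *nominal count* of tally $l$ is the number of its agents whose variable falls below $hg_{j,l,t}(y_t)$ in some round $t\le2T$.

Let $\mathcal E_j$ be the event that all nominal counts, and the numbers of $\star$ marks in rounds $1,\dots,3T+1$, are within $h\ell/16$ of their means. Given the first action, this event is independent of the coins and of the actions at time 1. If $N\ge V^C$ with $C$ large, Hoeffding's inequality gives
$$\mathbb P(\mathcal E_j^c)\le10T\exp(-h^2\ell/128)\le\frac{1-\gamma}{2N}.\tag{9}$$

On $\mathcal E_j$ the following two facts hold.

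1. In each round $t\le3T$ we have $\chi(2^t\tau-1)=1$. In all later rounds, every clock factor in (7) and (8) vanishes.
2. Each nominal count, divided by $h\ell$, is within $1/8$ of the record (6).

For the first fact, use $2^{3T+1}h/16\le1/8$ and the monotonicity of $\tau$. For the second, the probability $1-\prod_t(1-hg_{j,l,t}(y_t))$ differs from $h$ times the record by at most $h^2R^2\le h/16$.

### G.4 Proof of (i)

At time 0, encode a proper colouring, with each content within $R/\ell\le1/8$ of its target. At time 1, choose $p$ to maximize the bonus.

If $\chi(J(p-p_j))=0$ for all $j$, no penalty is ever paid. Otherwise this factor is positive for exactly one $j$, and the corresponding factor in (8) equals 1. Let all agents be honest for $(j,t)$ in round $t$.

On $\mathcal E_j$, the tally counts equal the nominal counts. Every announcement is then within $1/8$ of an element of $Y_{j,t}$, so no penalty is paid. By (9), the expected discounted penalty is at most $1/N$, which is at most $\theta/8$ for large $C$.

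### G.5 Proof of (ii)

Penalties are nonnegative, so the value conditional on any first action is at most $v^\circ$. Suppose the decoded colouring is improper. Fix a test $j$ and a list $l$ containing a monochromatic edge.

First suppose that $|p-p_j|\le1/(8J)$. Say that round $t$ is *passed* if at most $h\ell/8$ agents are dishonest and $\hat y_t$ is at distance less than $1/4$ from $Y_{j,t}$. In a passed round, the announcement is within $1/8$ of the content of the called class.

If a round $t\le2T$ is passed, the content is within $3/8$ of the announced integer. That integer is therefore the decoded colouring $y_t$. So if $\mathcal E_j$ holds and the first $2T$ rounds are passed, the tally counts equal the nominal counts.

If round $2T+l$ were also passed, the record of list $l$ would be at distance less than $\frac18+\frac18+\frac14$ from $Y_{j,2T+l}$. Being an integer, it would belong to that set, a contradiction.

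Hence some round is failed on $\mathcal E_j$. Whatever the policy does, its conditional expected discounted penalty is at least
$$\beta=\frac{\gamma^{3T+1}\rho h\ell}{16N}\ge V^{-C/2}\ge N^{-1/2},\tag{10}$$
provided $C$ is large.

Now consider the event $|S/\sigma-p_j|\le1/(16J)$. By the Berry–Esseen theorem, it has probability at least $c_5/J$ for a constant $c_5>0$, because $N\ge V^C$. On this event the controller has two options:

- If $|p-p_j|\le1/(8J)$, it pays at least $N^{-1/2}$ in expected penalties.
- Otherwise $|p-S/\sigma|\ge1/(16J)$, and its discounted bonus falls short of the maximum by at least
$$\frac{\gamma c_4\sigma}{2N}\Big(\frac1{256J^2}-\frac1{N^2}\Big).$$

The conditional value is thus at most $v^\circ-c_1J^{-3}/\sqrt N$ for a constant $c_1>0$. Since $J=a^2$, averaging over the first action proves (ii).

For the second instance with $a=1$, delete the bonus, set $v^\circ=0$, and replace the factors involving $p$ in (7) and (8) by 1. Section G.4 still gives (i), and (10) gives (ii) with $\theta=V^{-C/2}$. ∎

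## Appendix H. Proofs of Propositions 1 and 2

### H.1 Proof of Proposition 1

Query each of the polynomially many tuples $(i,x,u,z)$ a total of $O(N^4\log N)$ times, and round the reward estimates to $O(\log N)$ bits. By Hoeffding's inequality, with probability $1-1/N$ all rewards are estimated within $N^{-2}$, and all transition laws within $N^{-2}$ in $\ell_1$.

Distinct points of $\mathcal Z$ are at least $2/N$ apart, so the estimated Lipschitz constants exceed the true ones by at most $1/N$. For large $N$, Assumptions 1 and 2 hold for the estimated model with fixed, slightly larger constants.

The two joint transition laws differ by at most $1/N$ in $\ell_1$. Every policy therefore has the same value in both models up to $O(1/N)$. Apply Theorem 1 to the estimated model with $\eta/2$. ∎

### H.2 Proof of Proposition 2

We may assume $\alpha\le1/2$. Take classes of nearly equal size, and let $n=\lfloor N^{\alpha/2}\rfloor$ and $\ell=\lfloor N/(Kn)\rfloor$. Greedy selection gives a set $\mathcal W\subset[n]^K$ with pairwise Hamming distances at least $K/2$ and $|\mathcal W|\ge(n/4)^{K/2}$.

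For $w\in\mathcal W$, let $\boldsymbol\nu_w$ be the joint distribution of class and action when $\ell w_k$ agents of class $k$ play 1 and the rest play 0. These distributions are at pairwise $\ell_1$-distance at least $1/(2n)$.

In instance $w$, every agent earns
$$\min\{1,L_R\}\,\max\Big\{0,\ \frac1{4n}-|\boldsymbol\nu-\boldsymbol\nu_w|_1\Big\}$$
in the initial state, and then moves to an absorbing state with no reward. This reward is Lipschitz in both models, and the supports for different $w$ are disjoint.

The optimal value has order $N^{-\alpha/2}$. For large $N$, an $N^{-\alpha}$-optimal policy must hit the correct support with probability above $1/2$, and so it identifies $w$. Each query tests at most one candidate. Finding a uniformly random $w$ with probability $2/3$ thus requires $\Omega(|\mathcal W|)=N^{\Omega(K)}$ queries. ∎
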